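# On the high-frequency power law of the local field potential in cable theory: the roles of dendritic shape, network dynamics and electrode dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Cable theory predicts power laws for the somatic and far-field signals of a passive ball and stick neuron. The corresponding question for the local field potential (LFP) was left open. We answer it in the high-frequency limit, for line sources in an infinite ohmic medium. The dendrites may have any shape with finite membrane area and bounded diameter, including infinitely branched shapes.

Let finitely many stationary currents, with arbitrary correlations, enter at almost any dendritic sites. The power spectral density of the LFP, integrated over electrode position, is then asymptotic to $(16\pi\sigma^2)^{-1}\sum_i\lambda_i(f)S_i(f)$. Here $\sigma$ is the conductivity, $S_i$ is the spectrum of the $i$th current, and $\lambda_i\propto f^{-1/2}$ is the local length constant. The error bound depends on the tissue and the sites, but not on the dynamics. In stationary conductance-based networks whose dendritic currents jump, the power above $f$ therefore decays as $f^{-3/2}$, under boundedness and bounded-variation assumptions.

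For uncorrelated inputs covering the membrane, we also treat a contact of dimension $\delta<3$, averaged over position and orientation. Its transfer function has exponent $\min\{(1+\delta)/2,\alpha_p\}$, where $\alpha_p\ge1$ is the exponent of the current-dipole moment. The exponent is independent of morphology exactly when $\delta\le1$. For uncorrelated inputs we further give finite-frequency bounds, and the population density above which a single point electrode sees the averaged spectrum.

## Popular summary

The power in electrical brain signals falls with frequency, often as a power law. The slope has been attributed to network activity, to the shapes of neurons, and to the surrounding medium. We separate these influences in the standard model of an electrode placed among the cells. At high frequency, a current entering a dendrite leaves again nearby, so it cannot sense the overall shape of the cell. After averaging over electrode positions, this gives a law that is the same for all cell shapes. The shape of the electrode does matter. Independent white-noise currents give the limiting exponent $1/2$ at a point contact and $1$ at a thin wire.

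## I. Introduction

Power spectral densities (PSDs) of the form $1/f^\alpha$ are found in the electroencephalogram (EEG), the electrocorticogram (ECoG) and the LFP. Their origin is disputed. Bédard, Kröger and Destexhe [1] argued against critical network states and in favor of filtering by the medium; see also [2,3]. Others have emphasized the shot-noise character of neural currents [4,5], or filtering by dendrites [6,7]. Choosing among these explanations requires knowing what the standard model, cables in an ohmic medium, predicts.

Pettersen, Lindén, Tetzlaff and Einevoll [8] settled this for three signals from a passive ball and stick neuron. With distributed uncorrelated input, the transfer functions of the soma current, dipole moment and soma potential have exponents $1/2$, $3/2$ and $2$. They left the LFP open, because the dipole approximation fails near the cells. They also left open the effect of active conductances.

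The closest work on the LFP is that of Łęski et al. [9]. They simulated passive reconstructed cells and fitted the single-cell amplitude by $r^{-1/2}$ inside a cutoff distance and $r^{-2}$ outside it. For uncorrelated input, their model makes the population power essentially proportional to this cutoff, which they relate qualitatively to the length constant. Other simulations found morphological filtering to be negligible under distributed input [10]. We know of no earlier proof of an LFP exponent for general morphologies.

We prove that the position-integrated LFP spectrum is asymptotically $f^{-1/2}$ times a weighted sum of the source spectra, and we compute the weights. The statement is uniform over the joint statistics of the sources. It therefore applies to currents generated by nonlinear channels and recurrent networks. For uncorrelated input we then find the exponent for extended contacts. Morphology affects it only through the dipole exponent, and only if the dimension of the contact exceeds one.

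Section II defines the model and derives the required properties of its transfer functions. Section III obtains the power laws. Section IV relates them to recordings and describes their limits.

## II. Models

### A. Cable equation for general dendritic trees

A *neuron* is a union of finitely or countably many arcs, which are compact intervals with arclength $s$. Each arc after the first is attached by one endpoint to a point of an earlier arc. A *tissue* $\mathcal T$ is a finite disjoint union of neurons. Its position in space is a bounded map $X:\mathcal T\to\mathbb R^3$, Lipschitz on each arc, with $|X'|=1$ almost everywhere.

The diameter $d$ is measurable, bounded above on $\mathcal T$, and bounded away from zero on each arc. With axial resistivity $R_{\rm i}$ and specific capacitance $C_{\rm m}$, put

$$a=\frac{\pi d^2}{4R_{\rm i}},\qquad c=\pi dC_{\rm m},\qquad D=\frac ac\le D_*,\qquad \lambda(x,\omega)=\sqrt{\frac{2D(x)}{\omega}} .$$

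Here $\omega=2\pi f>0$, and $\lambda$ is the AC length constant. The capacitance measure $m$ is $c\,ds$ plus finitely many atoms, the somata. We assume $M=m(\mathcal T)<\infty$. At somata we set $D=0$, so that $a\,ds=D\,dm$.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(m)$, and let

$$\mathcal E(u,g)=\int a\,u'\bar g'\,ds,\qquad \|u\|_\omega^2=\mathcal E(u,u)+\omega\|u\|^2 .$$

The space $\mathcal H$ consists of the functions that are absolutely continuous on every arc and have $\|u\|_1<\infty$. On each arc $A$, the one-dimensional Sobolev inequality gives

$$\sup_A|u|^2\le C_A\,\omega^{-1/2}\|u\|_\omega^2\qquad(\omega\ge1).\tag{1}$$

The form $\mathcal E$ is closed and densely defined. Its self-adjoint operator $L\ge0$ is the cable operator, with current conservation at junctions and sealed ends.

Let $\gamma>0$ be the inverse membrane time constant and put $z=\gamma+i\omega$. A unit current of frequency $\omega$ entering at $x$ produces the potential $v_x\in\mathcal H$ defined by

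$$B(v_x,g):=\mathcal E(v_x,g)+z\langle v_x,g\rangle=\bar g(x)\qquad(g\in\mathcal H).\tag{2}$$

Constants $C$ may depend on the tissue but not on $\omega$. The symbol $\asymp$ means that a ratio is bounded above and away from zero.

### B. Extracellular potential of a single current input

The net outward membrane current is $zv_x\,m-\delta_x$. Its integral against $u\in\mathcal H$ is $-Tu(x)$, where

$$Tu(x)=u(x)-z\int v_xu\,dm=\int a\,v_x'u'\,ds .\tag{3}$$

The second equality is Eq. (2) with $g=\bar u$. Symmetry of the form gives $\int v_xu\,dm=(L+z)^{-1}u(x)$. Hence

$$T=T_\omega=L(L+z)^{-1}.$$

In a medium of conductivity $\sigma$, the extracellular potential is

$$\phi_x(r)=\frac1{4\pi\sigma}\int\frac{(zv_x\,m-\delta_x)(dy)}{|r-X(y)|}.$$

With $e_k=e^{ik\cdot X}$, its spatial Fourier transform is $-Te_k(x)/(\sigma|k|^2)$. This is square integrable by Eq. (3).

We define the rescaled transfer function, and its value for an infinite straight uniform cable without leak, by

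$$F_\omega(\kappa,x)=\overline{e_k(x)}\,Te_k(x)\Big|_{k=\sqrt\omega\,\kappa},\qquad F(\kappa,x)=\frac{D(x)(\kappa\cdot X'(x))^2}{D(x)(\kappa\cdot X'(x))^2+i}.$$

At somata $F=0$. By Plancherel's theorem, the overlap $\Gamma(x,y)=\int\phi_x\bar\phi_y\,dr$ satisfies

$$\sqrt\omega\,\Gamma(x,y)=\frac1{8\pi^3\sigma^2}\int e^{i\sqrt\omega\,\kappa\cdot(X(x)-X(y))}F_\omega(\kappa,x)\overline{F_\omega(\kappa,y)}\,\frac{d\kappa}{|\kappa|^4}.\tag{4}$$

### C. Spatially distributed input

Let jointly stationary currents $J_i$ enter at $x_1,\dots,x_N$. Denote their cross-spectra by $S_{ij}$, and put $S_i=S_{ii}$. The PSD of the LFP, integrated over electrode position, is

$$S_\Phi=\sum_{i,j}\Gamma(x_i,x_j)S_{ij}.\tag{5}$$

Spectra are understood as measures in $\omega$, normalized so that the total mass on $\mathbb R$ is the variance. When densities exist, our inequalities hold for the densities.

As in [8], we also use a continuum of inputs. They have number density $\rho\,dm$, with $\rho\ge0$ bounded, and a common PSD. Distinct inputs have a coherence $\zeta(x,y,\omega)$ with $|\zeta|\le1$. The PSD transfer function is

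$$H(\omega)=\int\Gamma(x,x)\rho\,dm+\iint\Gamma(x,y)\zeta(x,y,\omega)\rho(x)\rho(y)\,dm\,dm .\tag{6}$$

*Uncorrelated input* means $\zeta=0$.

### D. High-frequency form of the transfer function

Let $x$ be an interior point of an arc $A$, with coordinate $s=0$. Let $\Pi$ send each point of the same neuron to the coordinate of its nearest point on $A$, measured along the tree. Let $m_1$ be the measure $m$ on this neuron minus $c\,ds$ on $A$. We call $x$ *regular* if:

- $X$ is differentiable at $x$, with $|X'(x)|=1$;
- $x$ is a Lebesgue point of $a$ and $c$;
- $m_1(|\Pi|\le r)=o(r)$ as $r\to0$.

The image of $m_1$ under $\Pi$ is finite and purely atomic, so its derivative vanishes almost everywhere. Thus almost every dendritic point is regular, even when the branch points are dense.

**Lemma 1.** *Let $x$ be a regular point or a soma. As $\omega\to\infty$, $F_\omega(\kappa,x)\to F(\kappa,x)$ uniformly for bounded $\kappa$. For large $\omega$, $|F_\omega(\kappa,x)|\le C_x\min(1,|\kappa|)$ for all $\kappa$.*

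*Proof.* Suppose first that $x$ is regular. We work on its neuron, since $v_x$ vanishes elsewhere, and use an exponential weight in the manner of Agmon [11]. Put $\eta=(16D_*)^{-1/2}$ and $\psi=\exp(\eta\sqrt\omega\,|\Pi|)$. For $w\in\mathcal H$ let

$$W=\int\psi^2a|w'|^2ds+\omega\int\psi^2|w|^2dm .$$

We have

$$B(w,\psi^2w)=\int\psi^2a|w'|^2ds+z\int\psi^2|w|^2dm+2\int a\psi\psi'w'\bar w\,ds .$$

The sum of the first two terms has modulus at least $W/\sqrt2$. The last has modulus at most $\eta\sqrt{D_*}\,W=W/4$. Hence

$$W\le3\,|B(w,\psi^2w)|.\tag{7}$$

Let $a_0,c_0,D_0$ be the coefficients at $x$, and set

$$U(s)=\frac{e^{-q|s|}}{2a_0q},\qquad q=\sqrt{i\omega/D_0},\qquad v^0=U\circ\Pi,\qquad w=v_x-v^0 .$$

Since $\operatorname{Re}q\ge2\eta\sqrt\omega$, we have $|U'|+\sqrt\omega\,|U|\le C\psi^{-2}$. Integration by parts on $A$ gives

$$B(w,g)=\int_A\big[(a_0-a)U'\bar g'+i\omega(c_0-c)U\bar g\big]ds-i\omega\int v^0\bar g\,dm_1-\gamma\langle v^0,g\rangle-\big[a_0U'\bar g\big]_{\partial A}.$$

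Take $g=\psi^2w$. Apply Cauchy–Schwarz to the integrals, and Eq. (1) to $\psi w$ at the endpoints. Then Eq. (7) yields

$$W\le C\Big\{\int_A\big(|a-a_0|^2+|c-c_0|^2\big)\psi^{-2}ds+\int\psi^{-2}dm_1+\omega^{-2}\int\psi^{-2}dm+\max_{\partial A}\psi^{-2}\Big\}.$$

If a finite measure gives mass $o(r)$ to $\{|\Pi|\le r\}$, the integral of $\psi^{-2}$ against it is $o(\omega^{-1/2})$. The same holds with $O$ in place of $o$. Regularity therefore gives $W=o(\omega^{-1/2})$ and $\int\psi^{-2}dm=O(\omega^{-1/2})$. By Cauchy–Schwarz,

$$\omega\int|w|\,dm+\sqrt\omega\int a|w'|\,ds\to0 .\tag{8}$$

With $v^0$ in place of $w$, the left side of Eq. (8) is bounded. The two expressions in Eq. (3) now give $|F_\omega|\le C_x$ and $|F_\omega|\le C_x|\kappa|$.

For the limit, use the first expression in Eq. (3). By Eq. (8) we may replace $zv_x$ by $i\omega v^0$. By regularity we may then replace $m$ by $c_0\,ds$ on $A$, and $X(s)-X(0)$ by $sX'(0)$. Each error is $o(1)$, uniformly for bounded $\kappa$. With $p=\sqrt\omega\,\kappa\cdot X'(0)$, this gives

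$$F_\omega=1-i\omega c_0\int_{\mathbb R}U(s)e^{ips}ds+o(1)=1-\frac{i\omega}{D_0p^2+i\omega}+o(1)=F+o(1).$$

If $x$ is a soma, then $zv_x=z(L+z)^{-1}\mathbf 1_{\{x\}}/m\{x\}$. This tends to $\mathbf 1_{\{x\}}/m\{x\}$ in $L^2(m)$, hence in $L^1(m)$. So $F_\omega(\cdot,x)\to0$ uniformly. The bound follows from $m\{x\}>0$ and

$$\|F_\omega(\kappa,\cdot)\|^2\le\min\Big\{M,\ \tfrac12\int D(\kappa\cdot X')^2dm\Big\}.\tag{9}$$

Equation (9) is the spectral theorem applied to the inequality $|\xi/(\xi+z)|^2\le\min(1,\xi/2\omega)$ for $\xi\ge0$. ∎

The constants $C_x$ need not be integrable. The next lemma nevertheless allows integration over the whole tree.

**Lemma 2.** *$F_\omega(\kappa,\cdot)\to F(\kappa,\cdot)$ in $L^2(m)$, uniformly for bounded $\kappa$. Moreover, $F_\omega\to F$ in $L^2(|\kappa|^{-4}d\kappa\otimes m)$.*

*Proof.* Let $\kappa_\omega\to\kappa$. The functions $F_\omega(\kappa_\omega,\cdot)$ are bounded in $L^2(m)$ and converge almost everywhere to $F(\kappa,\cdot)$. They therefore converge weakly.

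The multiplier $t=\xi/(\xi+z)$ satisfies $|t|^2\le\operatorname{Re}t$, while $|F|^2=\operatorname{Re}F$. Consequently

$$\|F_\omega\|^2=\|Te_k\|^2\le\operatorname{Re}\langle Te_k,e_k\rangle=\operatorname{Re}\int F_\omega\,dm\ \longrightarrow\ \operatorname{Re}\int F\,dm=\|F\|^2 .$$

So the convergence is strong. Since $F(\kappa,\cdot)$ is continuous in $\kappa$, this proves the first claim. The second follows from Eq. (9) by dominated convergence. ∎

### E. Relation to the current-dipole moment

A unit input at $x$ has dipole moment $-TX(x)$. For uncorrelated input, the dipole transfer function is $H_p=\int|TX|^2\rho\,dm$.

For $u\in\mathcal H$, let $\nu_u$ be its spectral measure with respect to $L$, and put

$$P(u)=\int\frac{\xi^2}{\xi+\omega}\,d\nu_u(\xi)=\sup_{g\ne0}\frac{|\mathcal E(u,g)|^2}{\|g\|_\omega^2},\qquad P_p=\sum_{j=1}^3P(X_j).$$

Since $\int\xi\,d\nu_u<\infty$, we have $P_p\to0$ as $\omega\to\infty$. The mean of $P(k\cdot X)$ over the sphere $|k|=K$ is $K^2P_p/3$.

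**Lemma 3.** *(a) For $\omega\ge\gamma$,*

$$\tfrac\omega2\|T_\omega u\|^2\le P(u)\le2\int_\omega^\infty\|T_{\omega'}u\|^2d\omega' .$$

*(b) If $D_*|k|^2\le\omega$, each of $P(e_k)$ and $P(k\cdot X)$ is at most $8$ times the other plus $C|k|^4/\omega$.*

*Proof.* Part (a) follows from the spectral theorem and the inequalities

$$\frac{\omega}{2|\xi+z|^2}\le\frac1{\xi+\omega}\le2\int_\omega^\infty\frac{d\omega'}{(\xi+\gamma+\omega')^2}.$$

For (b), put $\tilde g=\bar e_kg$. The assumption on $k$ gives $\frac12\|g\|_\omega\le\|\tilde g\|_\omega\le2\|g\|_\omega$. By the product rule,

$$\mathcal E(e_k,g)=i\,\mathcal E(k\cdot X,\tilde g)+\langle D(k\cdot X')^2,\tilde g\rangle .$$

The last term has modulus at most $D_*|k|^2M^{1/2}\omega^{-1/2}\|g\|_\omega$. Taking suprema over $g$, or over $\tilde g$, gives the two inequalities. ∎

## III. Results

### A. Power law for the local field potential

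**Theorem 1.** *Let $\mathcal T$ be any tissue.*

*(a) Let $x_1,\dots,x_N$ be regular points or somata with distinct positions in space. There is a function $\varepsilon(\omega)\to0$, independent of the currents, such that all jointly stationary currents at these sites satisfy*

$$\Big|S_\Phi-\frac1{16\pi\sigma^2}\sum_i\lambda(x_i,\omega)S_i\Big|\le\frac{\varepsilon(\omega)}{\sqrt\omega}\sum_iS_i .\tag{10}$$

*(b) For a continuum of inputs, uniformly over all coherences $\zeta$,*

$$H(\omega)=\frac1{16\pi\sigma^2}\int\lambda(x,\omega)\rho\,dm+o(\omega^{-1/2}).\tag{11}$$

*Proof.* The integral of $|\kappa|^{-4}$ over the plane $\kappa\cdot X'(x)=p$ is $\pi/p^2$. Hence

$$\int|F(\kappa,x)|^2\frac{d\kappa}{|\kappa|^4}=\pi\int_{\mathbb R}\frac{D^2p^2}{D^2p^4+1}\,dp=\pi^2\sqrt{D/2}.\tag{12}$$

Let $b_\omega(x)$ be the norm of $F_\omega(\cdot,x)-F(\cdot,x)$ in $L^2(|\kappa|^{-4}d\kappa)$. Replacing $F_\omega$ by $F$ changes the right side of Eq. (4) by at most

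$$C\big[b_\omega(x)+b_\omega(y)+b_\omega(x)b_\omega(y)\big].$$

After the replacement, that side is uniformly bounded. For $x=y$ it equals $\sqrt{2D(x)}/(16\pi\sigma^2)$, by Eq. (12). For $X(x)\ne X(y)$ it tends to zero, by the Riemann–Lebesgue lemma.

For (a), Lemma 1 and dominated convergence give $b_\omega(x_i)\to0$. So the matrix $\sqrt\omega\,\Gamma(x_i,x_j)$ tends to the diagonal matrix with entries $\sqrt{2D(x_i)}/(16\pi\sigma^2)$. Insert this in Eq. (5) and use $|S_{ij}|\le(S_i+S_j)/2$.

For (b), Lemma 2 gives $b_\omega\to0$ in $L^2(m)$. The replacement is therefore allowed in both terms of Eq. (6). A level set of $X$ has zero length, because $X'=0$ almost everywhere on it. Thus $X(x)\ne X(y)$ for almost every pair of dendritic points, while pairs involving a soma contribute zero after the replacement. By dominated convergence, the second term of Eq. (6) is $o(\omega^{-1/2})$. ∎

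When all sites are dendritic, Eq. (10) says that the relative error tends to zero uniformly over the dynamics. Inputs at somata contribute only to the error term.

### B. Bounds at finite frequencies

For uncorrelated input, the law can be bracketed at every frequency with absolute constants.

**Theorem 2.** *Let the input be uncorrelated and $\rho$ constant. Choose disjoint open stretches of dendrite that are straight, uniform, unbranched and free of somata. Let stretch $j$ have length $\ell_j$, length constant $\lambda_j$, and $n_j=\rho c_j\ell_j$ inputs. For every $\omega>0$,*

$$\frac{2}{3(1+\gamma/\omega)^2}\sum_j\frac{n_j\lambda_j}{\sqrt{1+32\lambda_j^2/\ell_j^2}}\ \le\ 16\pi\sigma^2H\ \le\ 1.48\,\rho\Big(M\int\lambda^2dm\Big)^{1/2}.$$

*Proof.* We have $H=\rho(8\pi^3\sigma^2)^{-1}\int\|Te_k\|^2|k|^{-4}dk$. By Eq. (9), the mean of $\|Te_k\|^2$ over $|k|=K$ is at most $\min\{M,\frac1{12}K^2\int\lambda^2dm\}$. Integration gives the upper bound with the constant $16/(\pi\sqrt{12})<1.48$.

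For the lower bound, let $g_j=\sin^2(\pi s/\ell_j)\,e_k$ on stretch $j$, and $g_j=0$ elsewhere. This function is in the domain of $L$. Drop the index and put $p=k\cdot X'$. Direct integration gives

$$\langle Te_k,(L+\bar z)g\rangle=\langle e_k,Lg\rangle=\tfrac12cDp^2\ell,$$

$$\|(L-i\omega)g\|^2=\tfrac38cD^2\ell\,(p^4+\beta_1p^2+\beta_2^2),\qquad \beta_1=\frac{8\pi^2}{\ell^2},\quad\beta_2^2=\frac{16\pi^4}{3\ell^4}+\frac4{\lambda^4}.$$

Also $\|(L+\bar z)g\|\le(1+\gamma/\omega)\|(L-i\omega)g\|$. The functions $(L+\bar z)g_j$ are orthogonal, so Bessel's inequality gives

$$\|Te_k\|^2\ge\frac{2}{3(1+\gamma/\omega)^2}\sum_{\rm stretches}\frac{c\,\ell\,p^4}{p^4+\beta_1p^2+\beta_2^2}.$$

Integrate over $k$ as in Eq. (12), using

$$\int_{\mathbb R}\frac{p^2\,dp}{p^4+\beta_1p^2+\beta_2^2}=\frac{\pi}{\sqrt{\beta_1+2\beta_2}},\qquad\beta_1+2\beta_2\le\frac4{\lambda^2}+\frac{128}{\ell^2}.$$

This gives the lower bound. ∎

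For example, take a tree without soma, made of straight segments of one diameter. If every segment is longer than $6\lambda$ and $\omega\ge100\gamma$, then $H$ lies between $0.47$ and $1.48$ times the leading term of Eq. (11). The number and arrangement of the segments do not enter.

### C. Active membranes and network dynamics

Theorem 1(a) does not ask how the currents arise, so they may depend on the potentials they produce. Let

$$J_i(t)=I_i(t)-G_i(t)V(x_i,t),$$

where $V$ is the response of the cables to all the currents. For channels and synapses, $G_i$ is the total conductance at the site, and $I_i$ is the sum of conductances times reversal potentials. We assume that:

1. the processes $V(x_i,\cdot)$, $I_i$ and $G_i$ are jointly strictly stationary;
2. $V(x_i,\cdot)$ is continuous, $V(x_i,\cdot)$ and $G_i$ are bounded by a constant, and $I_i$ has finite variance;
3. $I_i$ and $G_i$ are right-continuous, and their total variations on $[0,1]$ have finite second moments.

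These conditions allow finite-state channels with bounded voltage-dependent rates. They also allow bounded exponential synapses driven by spikes with a refractory period. There is no condition on connectivity, synchrony or criticality.

**Theorem 3.** *Assume 1–3, with sites as in Theorem 1(a). Let $Q_i$ be the expected sum of the squared jumps of $J_i$ per unit time. Then*

$$\lim_{\omega\to\infty}\omega^{3/2}S_\Phi\big((\omega,\infty)\big)=\frac1{48\pi^2\sigma^2}\sum_iQ_i\sqrt{2D(x_i)} .\tag{13}$$

*If $Q_i>0$ at some dendritic site, the PSD averaged over $(\omega,2\omega]$ is therefore asymptotic to a positive multiple of $\omega^{-5/2}$.*

*Proof.* Equation (2) gives $\|v_x\|_\omega^2\le\sqrt2\,|v_x(x)|$. With Eq. (1), this implies $|v_{x_j}(x_i)|\le C\omega^{-1/2}$ for $\omega\ge1$. The currents have finite variance, so the spectrum $S_V$ of $V(x_i,\cdot)$ satisfies $\int|\omega|\,dS_V<\infty$.

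Fix a site and drop its index. Write $\Delta$ for the increment over $(t,t+h]$. By dominated convergence,

$$\mathbb E(\Delta V)^2=\int2(1-\cos\omega h)\,dS_V=o(h).$$

So the last term in

$$\Delta J=\Delta I-V(t)\Delta G-G(t+h)\Delta V$$

has mean square $o(h)$.

The quantity $h^{-1}\int_0^1(\Delta I-V(t)\Delta G)^2dt$ is a sum of double integrals against $dI$ and $dG$. Their kernels are

$$h^{-1}\int_0^1V(t)^j\,\mathbf 1\{u,u'\in(t,t+h]\}\,dt,\qquad j=0,1,2.$$

The kernels are bounded and converge to $V(u)^j\mathbf 1\{u=u'\in(0,1]\}$. The quantity therefore converges to the sum of the squared jumps of $J$ in $(0,1]$. Assumption 3 allows us to take expectations. By stationarity,

$$\int2(1-\cos\omega h)\,dS_i=\mathbb E(\Delta J)^2=(Q_i+o(1))h .\tag{14}$$

Pitman's Tauberian theorem [12] states that a finite symmetric measure satisfying Eq. (14) with $Q_i>0$ has $\omega S_i((\omega,\infty))\to Q_i/2\pi$. The case $Q_i=0$ follows by adding a Cauchy distribution. Integration by parts now gives

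$$\omega^{3/2}\int_\omega^\infty u^{-1/2}dS_i(u)\to\frac{Q_i}{3\pi}.$$

Integrating Eq. (10) over $(\omega,\infty)$ yields Eq. (13). ∎

### D. Power laws for extended contacts

We model a contact by a compactly supported probability measure $\mu$ on $\mathbb R^3$, over which it averages the potential. Following the Fourier description of dimension [13], put

$$\Lambda(K)=\int_{|k|\le K}|\hat\mu(k)|^2dk .$$

The contact has *dimension* $\delta\in[0,3)$ if $\Lambda(K)\asymp K^{3-\delta}$ for $K\ge1$. The basic examples are:

- a point, with $\Lambda=4\pi K^3/3$;
- a straight wire of length $\ell$, with $\Lambda\sim2\pi^2K^2/\ell$;
- a flat disc of area $\mathcal A$, with $\Lambda\sim8\pi^2K/\mathcal A$.

Let the input be uncorrelated. Let $h(K,\omega)$ be the mean of $\int|Te_k|^2\rho\,dm$ over $|k|=K$. Integrating over the position of the contact and averaging over its orientation gives the transfer function

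$$H_\mu(\omega)=\frac1{8\pi^3\sigma^2}\int_0^\infty h(K,\omega)K^{-4}d\Lambda(K).\tag{15}$$

Its *exponent* is $\alpha_\mu=\sup\{\alpha:H_\mu=O(\omega^{-\alpha})\}$. We define $\alpha_p$ from $H_p$ in the same way.

**Theorem 4.** *Let the input be uncorrelated, with $\rho$ bounded above and away from zero. For every tissue and every contact of dimension $\delta$, we have $\alpha_p\ge1$ and*

$$\alpha_\mu=\min\Big\{\frac{1+\delta}2,\ \alpha_p\Big\}.\tag{16}$$

*If $(1+\delta)/2<\alpha_p$, then $H_\mu\asymp\omega^{-(1+\delta)/2}$. If in addition $\Lambda(K)\sim A_\mu K^{3-\delta}$, then*

$$H_\mu\sim\frac{(3-\delta)A_\mu}{32\pi^2\sigma^2(2+\delta)\sin\frac{\pi(3-\delta)}4}\int\Big(\frac D\omega\Big)^{(1+\delta)/2}\rho\,dm .\tag{17}$$

*Proof.* Lemma 3(a) gives $H_p\le CP_p/\omega$, so $\alpha_p\ge1$. It also gives, for $\alpha>1$,

$$H_p=O(\omega^{-\alpha})\iff P_p=O(\omega^{1-\alpha}).\tag{18}$$

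Put $\alpha_0=(1+\delta)/2$. For small fixed $\theta>0$, split the integral in Eq. (15) at $K=\theta\sqrt\omega$ and $K=\sqrt\omega/\theta$.

*Large $K$.* Since $h\le C$, this range contributes at most $C\theta^{1+\delta}\omega^{-\alpha_0}$.

*Intermediate $K$.* By Lemma 2, $h(\sqrt\omega\,u,\omega)$ converges uniformly on $\theta\le u\le1/\theta$ to the positive continuous function

$$h_\infty(u)=\int\!\!\int_0^1\frac{D^2u^4t^4}{1+D^2u^4t^4}\,dt\,\rho\,dm .$$

For $\theta$ small enough, this range has $\Lambda$-measure $\asymp\omega^{(3-\delta)/2}$. Its contribution is therefore $\asymp\omega^{-\alpha_0}$.

*Small $K$.* For $\theta\le D_*^{-1/2}$, Lemma 3 gives $h\le C(K^2P_p/\omega+K^4/\omega^2)$. This range contributes at most $C\theta^{3-\delta}\omega^{-\alpha_0}+CZ$, where

$$Z=\frac{P_p}\omega\int_0^{\sqrt{\omega/D_*}}K^{-2}d\Lambda\le\begin{cases}CP_p\,\omega^{-\alpha_0},&\delta<1,\\ CP_p\,\omega^{-1}\log\omega,&\delta\ge1.\end{cases}$$

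The integral converges at zero because $|\hat\mu|\le1$. Adding the three ranges, for large $\omega$,

$$C^{-1}\omega^{-\alpha_0}\le H_\mu\le C(\omega^{-\alpha_0}+Z).\tag{19}$$

Suppose $\alpha_0<\alpha_p$. Then $Z=o(\omega^{-\alpha_0})$. For $\delta<1$ this follows from $P_p\to0$, and for $\delta\ge1$ from Eq. (18). Hence $H_\mu\asymp\omega^{-\alpha_0}$.

If also $\Lambda\sim A_\mu K^{3-\delta}$, let $\omega\to\infty$ and then $\theta\to0$. We obtain

$$\omega^{\alpha_0}H_\mu\to\frac{(3-\delta)A_\mu}{8\pi^3\sigma^2}\int_0^\infty h_\infty(u)u^{-2-\delta}du .$$

Equation (17) follows from

$$\int_0^\infty\frac{u^{2-\delta}\,du}{1+u^4}=\frac{\pi}{4\sin\frac{\pi(3-\delta)}4},\qquad\int_0^1t^{1+\delta}dt=\frac1{2+\delta}.$$

Now suppose $\alpha_p\le\alpha_0$. Then $\delta\ge1$ and $\alpha_p<2$. Equation (19) gives $\alpha_\mu\ge\alpha_p$: use Eq. (18) if $\alpha_p>1$, and boundedness of $P_p$ if $\alpha_p=1$.

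If the inequality were strict, we could choose $\alpha$ with $\alpha_p<\alpha<\min(\alpha_\mu,2)$. Restrict Eq. (15) to a fixed small shell on which $|\hat\mu|\ge1/2$, and integrate over frequencies above $\omega$. By Lemma 3(a), the integral of $P(e_k)$ over the shell is $O(\omega^{1-\alpha})$. Lemma 3(b) then gives

$$P_p=O(\omega^{1-\alpha}+\omega^{-1})=O(\omega^{1-\alpha}).$$

By Eq. (18), $\alpha_p\ge\alpha$, a contradiction. ∎

A wire thus has exponent $1$ for every morphology. When $\alpha_p>1$, it turns white input into asymptotically exact $1/f$ noise:

$$H_{\rm wire}\sim\frac1{24\sigma^2\ell\,\omega}\int D\rho\,dm .$$

The threshold $\delta=1$ is sharp. Take a comb of uniform diameter, with its spine on the first axis. Let its teeth be parallel to the second axis and have lengths $j^{-b}$, where $j\ge1$ and $b>1$. Let $g=X_2$ on the teeth shorter than $\sqrt{D/\omega}$, and $g=0$ elsewhere. Then

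$$\mathcal E(X_2,g)\asymp\|g\|_\omega^2\asymp\omega^{-(1-1/b)/2}.$$

The variational formula for $P$ and Eq. (18) give $\alpha_p\le3/2-1/(2b)$, which is arbitrarily close to $1$. The ball and stick neuron has $\alpha_p=3/2$ [8]. So for every $\delta>1$, the exponent in Eq. (16) depends on morphology.

### E. A single electrode in a population

The preceding results integrate over electrode position. To describe one fixed point electrode, place copies of $\mathcal T$ at the points $r_j$ of a Poisson process of intensity $n$ in $\mathbb R^3$. Let inputs be uncorrelated within and between copies. An electrode at the origin has the random transfer function

$$Y=\sum_jy(-r_j),\qquad y(r)=\int|\phi_x(r)|^2\rho\,dm(x).$$

By Campbell's formula, $\mathbb EY=nH$.

**Theorem 5.** *Let $\mathcal T$ be any tissue, and let $\rho$ be bounded above and away from zero. Let $\omega\to\infty$, with $n=n(\omega)$. If $n/\omega\to\infty$, then $Y/(nH)\to1$ in mean. If $n/\omega\to0$, then $Y/(nH)\to0$ in probability.*

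*Proof.* Put $\Psi_\omega(x,u)=\omega^{-1/2}\phi_x(X(x)+\omega^{-1/2}u)$. Its Fourier transform in $u$ is $-F_\omega/(\sigma|\kappa|^2)$. By Lemma 2, $\Psi_\omega$ converges in $L^2(m\otimes du)$ to a function $\Psi$ that vanishes at somata.

On an arc, consider the points $s$ such that $|X(s')-X(s)|\ge|s'-s|/2$ whenever $|s'-s|\le1/j$. As $j$ increases, these sets exhaust almost all of the arc. Within an interval of length $1/j$, two such points mapped into one ball of radius $R$ are at most $4R$ apart. So there is a set $\Omega$, contained in finitely many arcs and omitting arbitrarily little dendritic mass, such that

$$m\{x\in\Omega:|X(x)-r|\le R\}\le C_\Omega R\qquad\text{for all }r\text{ and }R .$$

Given $\theta\in(0,1)$, choose a bounded $\tilde\Psi$ within $\theta$ of $\Psi$ in $L^2$, supported on the product of such a set $\Omega$ with a ball. Define

$$\tilde y(r)=\omega\int\big|\tilde\Psi\big(x,\sqrt\omega\,(r-X(x))\big)\big|^2\rho\,dm,\qquad\tilde Y=\sum_j\tilde y(-r_j).$$

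The choice of $\Omega$ gives $\tilde y\le C_\theta\sqrt\omega$. The support of $\tilde y$ lies within $C_\theta\omega^{-1/2}$ of finitely many rectifiable curves, so its volume is at most $C_\theta/\omega$. For large $\omega$, Cauchy–Schwarz gives $\int|y-\tilde y|\,dr\le C\theta\omega^{-1/2}$, with $C$ independent of $\theta$.

Since $H\asymp\omega^{-1/2}$, Campbell's formulas for the mean and variance give

$$\frac{\mathbb E|Y-\tilde Y|}{nH}\le C\theta,\qquad\frac{\operatorname{Var}\tilde Y}{(nH)^2}=\frac{n\int\tilde y^2dr}{(nH)^2}\le C_\theta\frac\omega n,\qquad\mathbb P(\tilde Y\ne0)\le C_\theta\frac n\omega .$$

Let $\omega\to\infty$ and then $\theta\to0$. The first two estimates prove the first claim. The first and third prove the second. ∎

For trees of finite length, $n/\omega$ is proportional to the dendritic length per unit volume times $\lambda^2$. A single electrode thus sees the averaged law when many dendrites pass within a length constant of it.

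## IV. Discussion

### A. Summary of main findings

In the high-frequency limit, dendritic cables multiply the source spectra by $f^{-1/2}$ in the position-averaged LFP. The amplitude involves only the conductivity and the local length constants. Branching, curvature and input correlations do not affect the leading term. Table I gives the exponents for extended contacts.

**Table I.** Transfer-function exponents for uncorrelated input covering the membrane, averaged over contact position and orientation.

| Contact | Dimension | Any tissue | Ball and stick |
|---|---|---|---|
| Point | 0 | $1/2$ | $1/2$ |
| Wire | 1 | $1$ | $1$ |
| Disc | 2 | $\min(3/2,\alpha_p)$ | $3/2$ |

The reason for the universality is that almost every dendritic point looks like a point on a straight line at small scales. The same geometric fact underlies the inverse square-root law for thin axons in diffusion MRI [14].

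### B. Comparison with recorded spectra

Pettersen et al. [8] suggested that the high-frequency LFP might inherit the exponent $1/2$ from the soma current. Theorem 1 gives the same number, but the leading term comes from the dendrites and is present without any soma. Pink channel noise, their proposed source, gives a total exponent of $3/2$. The jumping conductances of Theorem 3 give $5/2$.

The exponents collected in [8] range from 1 to 3 for the LFP and from 2 to 4 for the ECoG. The shift by one equals the difference between a point and a disc when $\alpha_p=3/2$. This agreement is only suggestive, since an ECoG contact lies on the boundary of the tissue.

A $1/f$ factor between synaptic currents and the LFP has been taken as evidence for a non-ohmic medium [1–3]. At high frequencies, the ohmic baseline for such a comparison is already $f^{-1/2}$ for a point contact and $f^{-1}$ for a wire. Our results do not explain the $1/f$ spectra seen below 10 Hz.

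### C. Limits of the model

We used the cable equation and the line-source formula in a homogeneous medium. Extracellular feedback on the cables is neglected, and contacts do not disturb the field. The cable description itself requires $\lambda$ to be much larger than $d$.

Theorems 1 and 3–5 are asymptotic and give no rates. For $d=1\ \mu$m, $R_{\rm i}=1.5\ \Omega$m and $C_{\rm m}=0.01$ F/m², the length constant at 1 kHz is about $73\ \mu$m. This is comparable to the length of a dendritic segment, so slopes in the usual recording band may differ from their limits.

The frequency above which correlations become negligible depends on the number and spacing of the inputs, and may lie far above that band. Correlated input can dominate the LFP at lower frequencies [9].

### D. Concluding remarks

Under the assumptions of Theorem 3, the network state affects the far tail of the position-averaged LFP only through the jump intensities $Q_i$. As long as some dendritic current jumps, it cannot change the limiting exponent. Within this model, a slope that varies with brain state is therefore a finite-frequency effect, or a sign that the sources violate those assumptions.
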